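# Growing Apart from Almost the Same Start: Finite-Time Separation of Infinitely Wide Deep ReLU Replicas

Claude

*Autonomous unpublished manuscript*

## Abstract

When two networks start from nearly the same weights and receive the same minibatches, a smaller initial difference should keep them together for longer. We prove that infinitely wide deep ReLU networks admit no such guarantee that is uniform in the step size. We study bias-free fully connected networks with at least two hidden layers, Gaussian initialization in the maximal update parameterization, and logistic loss. The inputs are pairwise nonparallel and lie in an open half-space, and the binary labels are arbitrary. A second replica is made by redrawing a fraction $\varepsilon$ of the first-layer neurons. After the width $n$ tends to infinity, the features of every hidden layer differ by at least $ct^p$ at all times $\eta^{1/5}\le t\le t_0$, where $\eta$ is the step size. The constants do not depend on $\varepsilon$ or $\eta$, provided $\varepsilon$ is small and at least a fixed power of $\eta$. At a generic input outside the span of the training inputs, expected symmetric KL rises from $O(\varepsilon/n)$ to at least $ct^{3p}/n$. With one hidden layer or linear activations, the feature difference stays $O(\sqrt\varepsilon)$ over a fixed initial interval. Our exponent $p$ is large, so the result is qualitative.

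## 1 Introduction

Two runs that begin at almost the same weights should stay close for a while. The usual estimate bounds their distance by the initial distance times $e^{Ct}$, so a more accurate initialization buys any desired period of agreement. Experiments give reason to question this picture. Changing one bit of the initialization can produce as much variability as changing the seed [2], and small perturbations early in training lead to different solutions [3].

Luo and Dong [1] observe that replicas sharing all randomness except initialization first agree and later separate. They explain this in a width-one linear network, where differences hidden in the weights reappear as shifts in learning time. That explanation starts from weights that differ by order one. It leaves open how much hidden difference is needed, and whether a wide nonlinear network can generate the difference itself.

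We show that a deep ReLU network can. In the infinite-width feature-learning limit, nearly identical replicas reach a separation that does not shrink with their initial difference, once the step size is small enough. This requires neither label noise nor a large learning rate, and it already occurs with one training example.

We make three contributions.

- **Separation in finite time.** For any depth of at least two hidden layers, and any binary dataset with pairwise nonparallel inputs in an open half-space, we prove a short-time lower bound on feature discrepancy at infinite width. It is uniform over small perturbations, down to any fixed power of the step size.
- **A mechanism.** Some neurons die in one replica and narrowly survive in the other. We prove that these events amplify a small difference by a square root, and that the rest of the network cannot cancel their effect.
- **Predictions and controls.** Outside the training span, the separation reaches the predictions at scale $1/n$ in symmetric KL. The feature separation disappears if either depth or nonlinearity is removed.

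## 2 Related work

**Predictive reproducibility.** Sensitivity to tiny perturbations is documented in [2, 3], and Shamir et al. [4] report that smoothing the activation improves reproducibility. Ly and Gong [5] relate the unpredictability of endpoints to basin geometry. Li et al. [6] study how a finite perturbation changes the step at which a ReLU unit activates. Our bound concerns ordinary random initializations, a fixed time interval, and a perturbation that tends to zero.

**Infinite-width dynamics.** Mean-field limits of shallow networks depend continuously on the initialization under regularity assumptions [7, 8, 9]. Deep linear networks also have a well-posed limit [10]. Recent work on shallow networks controls finite-width errors over long horizons [11] and exhibits their amplification on time scales that grow with width [12]. For deep nonlinear networks, tensor programs give the limit after any fixed number of steps [13, 14], and dynamical mean-field theory describes continuous time [15]. We use the tensor-program limit and prove estimates that are uniform in the number of steps.

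**Finite predictability.** Lorenz [16] proposed that some fluid flows lose predictability in a time that stays bounded as the initial error vanishes; see also [17]. Van Vreeswijk and Sompolinsky [18] derived square-root growth of differences in randomly connected binary neurons. The square-root feedback used here is the same idea. Gradient training adds a difficulty because it uses each matrix together with its transpose, so every neuron reacts to its own past. Our proof also uses the sign-change count of [19], Gaussian conditioning [20], and the net argument for restricted isometries [21]. We know of no earlier proof of perturbation-independent separation for gradient training of deep networks.

## 3 Nearly identical replicas

We first specify the network and its training, and then the comparison between replicas.

### 3.1 Network and training

Fix inputs $x_1,\dots,x_N\in\mathbb R^d$ and labels $y_\alpha\in\{0,1\}$. We assume throughout:

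**(D)** The inputs are pairwise nonparallel, and some $v$ satisfies $v\cdot x_\alpha>0$ for all $\alpha$.

Any set of distinct inputs satisfies (D) after a constant coordinate is appended.

For $u,v\in\mathbb R^n$, put $\langle u,v\rangle=u^Tv/n$ and $\|u\|^2=\langle u,u\rangle$. The network has $L$ hidden layers of width $n$:

$$
h^1_\alpha=Ux_\alpha,\qquad \phi^\ell_\alpha=(h^\ell_\alpha)_+,\qquad h^\ell_\alpha=W^\ell\phi^{\ell-1}_\alpha\ \ (2\le\ell\le L),\qquad f(x_\alpha)=\langle a,\phi^L_\alpha\rangle .
$$

All initial entries are independent. Those of $U_0$ and $a_0$ are $\mathcal N(0,1)$, and those of $W_0^\ell$ are $\mathcal N(0,1/n)$. With $\sigma$ the logistic function, the backward pass and residual are

$$
z^L_\alpha=a,\qquad g^\ell_\alpha=\mathbf 1[h^\ell_\alpha>0]\odot z^\ell_\alpha,\qquad z^{\ell-1}_\alpha=(W^\ell)^Tg^\ell_\alpha,\qquad r_\alpha=\frac{y_\alpha-\sigma(f(x_\alpha))}{N}.
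$$

One step makes the updates

$$
U^+=U+\eta\sum_\alpha r_\alpha g^1_\alpha x_\alpha^T,\qquad
(W^\ell)^+=W^\ell+\frac\eta n\sum_\alpha r_\alpha g^\ell_\alpha(\phi^{\ell-1}_\alpha)^T,\qquad
a^+=a+\eta\sum_\alpha r_\alpha\phi^L_\alpha ,
\tag{1}
$$

with sums over the current minibatch. This is SGD on the logistic loss in the maximal update parameterization [13].

Each epoch uses every example once, according to an arbitrary deterministic schedule. Full-batch gradient descent is included. We label epoch $k\ge0$ by the time $t=k\eta$, and all times below lie on this grid. The notation $h^\ell_\alpha(t)$ refers to the value computed when example $\alpha$ is used in that epoch.

### 3.2 Controlled replicas and measurements

The second replica, marked by a prime, redraws each row of $U_0$ independently with probability $\varepsilon$. All other initial weights and the schedule are shared. Write $\Delta v=v-v'$. The feature discrepancy in layer $\ell$ is

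$$
D_\ell(t)=\max_\alpha\ \lim_{n\to\infty}\|\Delta\phi^\ell_\alpha(t)\| .
\tag{2}
$$

On the time interval we consider, the limit exists in probability and is deterministic (Lemma 1). Before training, the corresponding discrepancy is $O(\sqrt\varepsilon)$.

As in [1], prediction discrepancy is symmetric KL. At an input $x$ and at the start of epoch $t$, it is

$$
S_x(t)=\tfrac12\,[\sigma(f(x))-\sigma(f'(x))]\,[f(x)-f'(x)].
\tag{3}
$$

## 4 Interpreting the mechanism

This section is an informal guide to the proofs in the supplement.

### 4.1 Narrow survival amplifies a difference

A first-layer neuron that is inactive on every example receives no gradient and stays inactive forever. Consider a neuron that responds to one example, and whose preactivation falls almost to zero before rising again. If its two copies differ by $\delta$, then with probability proportional to $\delta$ one copy dies and the other survives. Their later difference does not shrink with $\delta$. Such neurons therefore contribute order $\sqrt\delta$ to the feature discrepancy.

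### 4.2 Depth spreads the difference

The next weight matrix distributes this discrepancy over the second layer, and backpropagation returns it to the first. Up to powers of the elapsed time, one round sends $\delta$ to $\sqrt\delta$. Early rounds can be very short, so arbitrarily many fit into a fixed interval, and the initial size is forgotten.

Other neurons also change their gates and might cancel the returning signal. We avoid tracking them. Over a short interval they form a sparse set, and signals sent from a sparse set along different paths through the random matrices are linearly independent, with uniform constants.

## 5 Perturbation-independent separation

### 5.1 Separation of features

**Theorem 1 (Finite-time separation).** *Fix $L\ge2$, a dataset satisfying (D), and $A\ge1$. Put $p=\max(331,5A+4)$. There are $c,t_0,\varepsilon_0>0$ such that, for every schedule, the conditions*

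$$
\eta^A\le\varepsilon\le\varepsilon_0,\qquad \eta^{1/5}\le t\le t_0
\tag{4}
$$

*imply*

$$
D_\ell(t)\ge c\,t^p\qquad\text{for every }\ell=1,\dots,L .
$$

For example, take $\varepsilon=\eta^A$ and let $\eta\to0$. The initial discrepancy vanishes, while the discrepancy at each small positive time stays bounded below. Thus no estimate $D_\ell(t)\le\omega(\varepsilon)$ with $\omega(0+)=0$ holds uniformly in the step size.

The same conclusion holds in mean square for a small perturbation of every weight.

**Corollary 1 (Gaussian perturbations).** *In the setting of Theorem 1, instead initialize the second replica at $(1-\varepsilon)\Theta+\sqrt{1-(1-\varepsilon)^2}\,\widetilde\Theta$. Here $\Theta$ is the full initialization and $\widetilde\Theta$ is an independent copy. Under (4), for every $\ell$,*

$$
\max_\alpha\ \liminf_{n\to\infty}\mathbb E\|\Delta\phi^\ell_\alpha(t)\|^2\ge c^2t^{2p}.
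$$

### 5.2 Discrepancy of predictions

Both replicas have the same infinite-width predictions, so leading-order agreement hides the separation in Theorem 1. The relevant scale for (3) is $1/n$, which is the initial discrepancy of fully independent replicas.

**Theorem 2 (Held-out discrepancy).** *In the setting of Theorem 1, let $x$ lie outside the span of the training inputs and be orthogonal to none of them. There are $c,C,t_0,\varepsilon_0>0$, now also depending on $x$, such that (4) implies*

$$
n\,\mathbb E S_x(0)\le C\varepsilon,\qquad \liminf_{n\to\infty}n\,\mathbb E S_x(t)\ge c\,t^{3p}.
$$

### 5.3 Mechanism controls

**Proposition 1 (Shallow and linear controls).** *Suppose that $L=1$, or that ReLU is replaced by the identity at any depth. There are $C,t_0>0$ such that $D_\ell(t)\le C\sqrt\varepsilon$ for all layers, all $\varepsilon\in[0,1]$, and all $\eta,t\le t_0$.*

## 6 Discussion and Conclusion

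In the setting studied here, closeness of weights, features, and predictions at initialization does not keep features close uniformly in the step size. Training creates a hidden difference from an arbitrarily small one. The shallow and linear controls do not show this effect.

The result has several limits. Width tends to infinity before the step size and perturbation tend to zero, and we give no finite-width threshold. The bounds cover an initial interval and say nothing about later agreement. The exponent is not optimized, and the neurons used in the proof may be rare in a large dataset, so the bounds do not predict the size of the effect in practice. The sharp growth law, and the corresponding statement for gradient flow at finite width, remain open.

# Supplementary Material

Appendix A constructs the limit and isolates a Gaussian process in the first layer. Appendix B proves that differences cannot cancel. Appendix C proves the square-root amplification, and Appendix D combines these results.

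Constants $c,C$ may depend on the data, the depth, and the fixed exponents in each statement. They never depend on $\eta$, $\varepsilon$, the horizon $T$, or the schedule. "Small" means below such a constant. A ring, as in $\mathring h^\ell_\alpha$, marks a value computed from the initial weights. We write $\int_0^tv(s)\,ds=\eta\sum_{s<t}v(s)$. For a signed measure $\mu$ on the grid, $\mu[v]=\sum_t\mu(t)v(t)$, and $|\mu|$ is its total variation.

## A The infinite-width limit

Write $(\beta,s)\prec(\alpha,t)$ if the use of $\beta$ in epoch $s$ occurs at an earlier step than the use of $\alpha$ in epoch $t$. Unrolling (1) gives

$$
\begin{aligned}
h^\ell_\alpha(t)&=W^\ell_0\phi^{\ell-1}_\alpha(t)+\eta\!\!\sum_{(\beta,s)\prec(\alpha,t)}\!\! r_\beta(s)\,\langle\phi^{\ell-1}_\beta(s),\phi^{\ell-1}_\alpha(t)\rangle\,g^\ell_\beta(s),\\
z^\ell_\alpha(t)&=(W^{\ell+1}_0)^Tg^{\ell+1}_\alpha(t)+\eta\!\!\sum_{(\beta,s)\prec(\alpha,t)}\!\! r_\beta(s)\,\langle g^{\ell+1}_\beta(s),g^{\ell+1}_\alpha(t)\rangle\,\phi^\ell_\beta(s).
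\end{aligned}
\tag{5}
$$

In the equation for $h^1$, the first term is $U_0x_\alpha$ and the inner product is $x_\beta\cdot x_\alpha$. In the equation for $z^L$, they are $a_0$ and $1$.

With probability tending to one, $\|W_0^\ell\|_{\rm op}\le3$, and $a_0$ and the columns of $U_0$ have bounded norm. Since $|r_\alpha|\le1$, each step changes the weights by at most $C\eta$ in these norms while they remain bounded. Hence on a fixed small time interval all vectors in (5) have norm at most $C$, and $\|a\|\ge1/2$. We stay in this interval.

### A.1 Gaussian representation

We use the master theorem for tensor programs [13, 14] in the following form. Take a fixed finite computation that starts from vectors with i.i.d. Gaussian coordinates and independent matrices with i.i.d. $\mathcal N(0,1/n)$ entries. It may multiply by these matrices or their transposes, take coordinate averages, and apply pseudo-Lipschitz maps of coordinates and computed scalars.

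Then averages of pseudo-Lipschitz functions of the coordinates converge almost surely to expectations of limit variables. Coordinatewise maps act on these variables unchanged, and

$$
Wv\rightsquigarrow\xi_v+\sum_u u\,\mathbb E\frac{\partial v}{\partial\zeta_u},\qquad
W^Tu\rightsquigarrow\zeta_u+\sum_v v\,\mathbb E\frac{\partial u}{\partial\xi_v}.
\tag{6}
$$

Each sum runs over earlier inputs to the same matrix in the opposite direction. The families $(\xi_v)$ and $(\zeta_u)$ are centered Gaussian, with covariances equal to the Gram matrices of their inputs. All these families are independent of each other and of the initial vectors.

We use the same symbol for a vector and its limit variable. For limit variables, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$.

**Lemma 1.** *Fix $\eta$ and $\varepsilon$. In each layer, the joint empirical law of the vectors of both replicas converges in probability in the 2-Wasserstein metric. No limiting preactivation has an atom at zero. The scalar coefficients in (5) have the same deterministic limits in both replicas.*

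*In the limit, $z^1_\alpha(t)$ equals $\zeta_\alpha(t)$ plus a deterministic linear combination of the same replica's first-layer features computed so far. The coefficients are the same for both replicas. The pair $(\zeta,\zeta')$ is centered Gaussian, exchangeable, and independent of the initial rows and the redraw indicator.*

*Proof.* Replace every indicator by a Lipschitz ramp, so that the master theorem applies. This includes the redraw indicator, which we generate by thresholding an extra Gaussian vector. By induction in (6), each replica's variables are functions of its own Gaussians only. By Stein's identity, the coefficients in (6) are regression coefficients on those Gaussians.

Let the ramp width tend to zero and proceed along the computation. The coefficients converge whenever the limiting single-replica Gram matrix is nonsingular. At a gate whose limiting argument has no atom at zero, the true and smoothed gates differ on a vanishing fraction of coordinates. Uniform square-integrability makes the resulting error vanish in norm, and matrix products preserve vanishing errors. It therefore suffices to prove, by induction over steps, that the Gram matrices are nonsingular and that there are no atoms at zero.

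Suppose all Gaussians from earlier steps are nondegenerate. Since $r_\beta(s)\ne0$, the initial row $U_0$ and the variables $b_{\beta,s}=\eta r_\beta(s)z^1_\beta(s)$ have an everywhere positive joint density. The row evolves by adding $b_{\beta,s}\mathbf 1[U\cdot x_\beta>0]x_\beta$. On each gate history, $h^1_\alpha$ is a nonzero linear form in these variables, so it has no atom at zero.

Suppose $\sum\lambda_{\alpha,t}\phi^1_\alpha(t)=0$, with the sum over uses through the current batch. Let all the $b$'s tend to zero except $b=b_{\beta,s}$, and take a generic $U_0$ with $U_0\cdot x_\beta>0$. As functions of $b$, only the terms with $\alpha=\beta$ and $t>s$ have a kink at $-U_0\cdot x_\beta/|x_\beta|^2$. Thus $\sum_{t>s}\lambda_{\beta,t}=0$ for every earlier use $(\beta,s)$. Only coefficients of first uses can remain. They also vanish, because the functions $(U_0\cdot x_\alpha)_+$ have distinct kinks. So the first-layer features are linearly independent.

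Consequently, given the second layer's past, its current preactivations form a nondegenerate Gaussian vector. They have no atoms, and their positive parts are linearly independent modulo the past. This propagates to layer $L$.

There the variables $a\mathbf 1[h^L_\alpha>0]$ are linearly independent modulo the past, since $a$ is determined by the past and is not identically zero. The new backward Gaussians in layer $L-1$ are therefore nondegenerate. On the positive-probability event that all current gates are open, the $g^{L-1}_\alpha$ inherit this conditional nondegeneracy. Repeating down the layers closes the induction. The passes through the initial weights are treated like a first step. ∎

At initialization the sums in (6) vanish, since $a_0$ is centered and independent of the forward pass. Thus $\mathring h^\ell_\alpha$ and $\mathring z^\ell_\alpha$ are independent Gaussians with positive variances.

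### A.2 Short-time bounds

Call a neuron *exceptional* up to time $T$ if it is redrawn, or if one of its gates in either replica ever differs from the first replica's initial gate. Let $F_T$ be the set of such neurons.

**Lemma 2.** *For small $T\ge\eta$ and $t\le T$, the limit variables satisfy*

$$
\Big\|\max_{s\le T}|h^\ell_\alpha(s)-\mathring h^\ell_\alpha|\Big\|\le CT,\qquad
\|z^\ell_\alpha(t)-\mathring z^\ell_\alpha\|+\|g^\ell_\alpha(t)-\mathring g^\ell_\alpha\|\le CT^{1/4}.
$$

*Moreover, $r_\alpha(t)=(y_\alpha-\frac12)/N+O(T)$ and $\|\Delta\mathring z^\ell_\alpha\|+\|\Delta\mathring g^\ell_\alpha\|\le C\varepsilon^{1/8}$. The set $F_T$ has limiting density at most $C(T^{2/3}+\varepsilon^{1/3})$.*

*Proof.* Each step changes the preactivations and outputs by $O(\eta)$ in norm. Summing gives the first bound and the residual estimate.

A gate can flip only if its initial argument is at most $T^{2/3}$ in absolute value, or moves by at least $T^{2/3}$. Each event has probability $O(T^{2/3})$. By Hölder's inequality, $\mathring z$ has norm $O(T^{1/4})$ on their union. Backward induction over layers gives the second bound.

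The same argument compares the two initializations, with $\sqrt\varepsilon$ in place of $T$. ∎

### A.3 Neurons that respond to one example

By (D), the inputs generate a pointed polyhedral cone. Relabel them so that $x_1$ spans an extreme ray. Then some $v\perp x_1$ satisfies $v\cdot x_\beta<0$ for all $\beta\ne1$. Flipping all labels and the sign of $a$, we may also assume $y_1=1$. **From now on, an omitted example index means $\alpha=1$.**

Partition each layer into *classes* by the initial activation pattern in the first replica. Patterns of limiting probability zero almost surely do not occur, and we discard them. Let $Q^\ell$ be the class in layer $\ell$ that is active on example 1 only. It has positive limiting density.

Consider a first-layer neuron that is not redrawn. While it responds to example 1 only, Lemma 1 shows that its preactivation solves a linear recursion with deterministic coefficients,

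$$
X(t)=X_0+|x_1|^2\int_0^t r(s)\Big[\zeta(s)+\sum_{u\le s}B(s,u)X(u)\Big]ds,\qquad X_0=U_0\cdot x_1 .
\tag{7}
$$

Define $X$ by (7) at all times, and define $X'$ using $\zeta'$ and the same $X_0$. The pair $(X,X')$ is centered Gaussian and exchangeable. We will need no bound on $B$.

Let $\mathcal I$ be the event that the neuron is not redrawn and that the component $U_0^\perp$ orthogonal to $x_1$ satisfies

$$
U_0^\perp\cdot x_\beta<-|x_1\cdot x_\beta|/|x_1|^2\qquad(\beta\neq1).
$$

For $\varepsilon\le1/2$ it has probability at least $c$, and it is independent of $(X,X')$. On $\mathcal I$, the other gates stay closed while $|X|\le1$. This gives the following rule in each replica.

> **Absorption.** On $\mathcal I$, as long as $|X|\le1$, the feature $\phi^1(t)$ equals $X(t)$ until $X$ first becomes nonpositive. If that happens, all gates are closed and the feature is zero forever.

For a centered Gaussian $Z$ and any event $\mathcal E$, the bound on the Gaussian density gives

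$$
\|Z\mathbf 1_{\mathcal E}\|^2\ge\tfrac18\,\mathbb P(\mathcal E)^3\|Z\|^2 .
\tag{8}
$$

Take $\mathcal E=Q^1\setminus F_T$, which has probability at least $c$ for small $T$ and $\varepsilon$. On this event, $X=h^1$ and $X'=(h^1)'$. With a dot denoting the forward difference quotient, Lemma 2 and (8) give

$$
\|\dot X(0)\|\le C,\qquad \|\dot X(t)-\dot X(0)\|\le CT^{1/4}\qquad(t<T).
\tag{9}
$$

## B Differences cannot cancel

### B.1 Sparse signals along different paths

A *word* of length $k\ge0$ is a sequence $w=(Q_0,\dots,Q_k)$ of classes, with consecutive classes in adjacent layers. It acts as the matrix

$$
P_{Q_k}G_kP_{Q_{k-1}}\cdots G_1P_{Q_0},
$$

where $P_Q$ is coordinate projection and each $G_i$ is the appropriate $W^\ell_0$ or its transpose. We regard all vectors as elements of the direct sum of the layers.

**Lemma 3.** *For every $m$ there are $\kappa,C>0$ such that the following holds with probability tending to one. For every set $F$ of at most $\kappa n$ neurons, and all vectors $v_w$ supported on $F\cap Q_0(w)$,*

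$$
\sum_{|w|\le m}\|v_w\|\le C\,\Big\|\sum_{|w|\le m}w\,v_w\Big\| .
$$

*Proof.* Let $\mathcal V$ be the span of the vectors $P_Q\mathring h^\ell_\alpha$. It has bounded dimension and contains the initial features. Condition on $U_0$ and, layer by layer, on the restrictions of the $W_0^\ell$ to $\mathcal V$. This determines the classes and leaves the matrices Gaussian on $\mathcal V^\perp$.

With probability tending to one, the restrictions have operator norm at most $3$, and every class has at least $cn$ neurons. By the Gaussian limit of the $\mathring h^\ell_\alpha$ and (8), there is also $\kappa_0>0$ such that every unit vector in $\mathcal V$ has norm at most $1/2$ on any $\kappa_0n$ coordinates.

First fix one family with $|F|\le\kappa_0n$ and $\sum\|v_w\|^2=1$. Choose an orthonormal basis $(e_i)$ of its span, with each $e_i$ supported in one class. Generate the vectors $we_i$, for words starting in the class of $e_i$, in order of increasing length. There are boundedly many, and their norms are bounded with probability tending to one. We claim that each lies at distance at least $c$ from the span of $\mathcal V$ and its predecessors, again with probability tending to one.

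The claim holds for the $e_i$ by the choice of $\kappa_0$. Each later vector is $Gv$, where $G$ is a block between two classes and $v$ is a predecessor not previously multiplied by $G$. By induction, $v$ has a component of norm at least $c$ orthogonal to $\mathcal V$ and to all previous inputs of $G$. Condition on all previous products, including those with $G^T$. Then $Gv$ is a known vector plus an isotropic Gaussian vector on a subspace of bounded codimension in the target class. This Gaussian has norm at least $c'$ after any fixed subspace of bounded dimension is projected out. The claim follows.

The Gram matrix of the $we_i$ is thus bounded below. Hence $\|\sum wv_w\|\ge2c_*$ with conditional probability tending to one, uniformly in the family.

On the convex set where all matrices have operator norm at most $6$, this norm is $C$-Lipschitz in their entries. The complement has probability at most $e^{-cn}$, and the entries have variance at most $1/n$. Gaussian concentration for a Lipschitz extension therefore gives $\|\sum wv_w\|\ge c_*$ outside probability $Ce^{-cn}$.

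The families with $|F|\le\kappa n$ admit a net of any fixed accuracy with at most $\exp(Cn\kappa\log(e/\kappa))$ elements. A union bound with small $\kappa$ finishes the proof. ∎

### B.2 Transfer through the network

Define operators on functions of time by

$$
(I_\ell v)(t)=\int_0^tr(s)\langle\phi^{\ell-1}(s),\phi^{\ell-1}(t)\rangle v(s)\,ds,\qquad
(J_\ell v)(t)=\int_0^tr(s)\langle g^{\ell+1}(s),g^{\ell+1}(t)\rangle v(s)\,ds ,
$$

with limiting coefficients and the conventions of (5). By Lemma 2, each kernel on $[0,T]$ is a positive constant times $1+O(T^{1/4})$. Put

$$
R_\ell=(1-I_\ell J_\ell)^{-1},\qquad \mathcal A=R_1I_1,\qquad \mathcal B=\mathcal AJ_2R_2 .
$$

Then $R_\ell-1$ has a nonnegative kernel of mass $O(T^2)$. For constants $c_1,c_2>0$ and $s<t\le T$,

$$
\mathcal A(t,s)=c_1\big(1+O(T^{1/4})\big),\qquad \mathcal B(t,s)=c_2\,(t-s-\eta)\big(1+O(T^{1/4})\big).
\tag{10}
$$

**Lemma 4.** *Fix an integer $q\ge1$. For small $\varepsilon$, small $T\ge\eta$, and every signed measure $\mu$ on $[0,T]$,*

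$$
\|\mu[\Delta X]\|\ge c\,\|\mu[\mathcal A\Delta g^2]\|+c\,\|\mu[\mathcal B\Delta\phi^1]\|-C|\mu|T^q .
\tag{11}
$$

*For $2\le\ell\le L$, also*

$$
\|\Delta\phi^\ell(T)\|\ge c\,\|(R_\ell\cdots R_2\Delta\phi^1)(T)\|-CT^q .
\tag{12}
$$

*Proof.* Work at finite width. Replace the scalars in (5) by their common limits, which causes errors that vanish as $n\to\infty$. Subtract the equations of the two replicas. With $\Gamma^\ell_\alpha=\mathbf 1[\mathring h^\ell_\alpha>0]$, write

$$
\Delta\phi=\Gamma\Delta h+(\Delta\phi-\Gamma\Delta h),\qquad \Delta g=\Gamma\Delta z+(\Delta g-\Gamma\Delta z).
$$

Treat the terms in parentheses and $\Delta U_0x_\alpha$ as given sources. They have bounded norm and are supported on $F_T$. The resulting system for $\Delta h$ and $\Delta z$ is linear.

Substitute the system into itself, inserting class projections between matrix factors. Each $\Gamma$ is constant on every class, so gates and time sums act as scalars and can be moved onto the sources. Every variable $v$ of the system thus has an expansion

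$$
v=\sum_w w\,[v]_w,\qquad\text{with }[v]_w\text{ supported on }F_T\cap Q_0(w).
$$

At most $L-1$ matrix factors occur between consecutive time sums. The terms with $j$ time sums have total norm at most $C(CT)^j$. Words longer than $Lq$ therefore contribute $O(T^q)$.

For a word $w$ ending in layer $\ell-1$, let $w^\uparrow$ be its extension to $Q^\ell$. On that class only the gate of example 1 is open, and sources enter directly only at words of length zero. Comparing coefficients in (5) gives

$$
[\Delta h^\ell]_{w^\uparrow}=[\Delta\phi^{\ell-1}]_w+I_\ell[\Delta z^\ell]_{w^\uparrow},\qquad
[\Delta z^\ell]_{w^\uparrow}=J_\ell[\Delta h^\ell]_{w^\uparrow}.
$$

For a word $u$ ending in layer 2, its extension $u^\downarrow$ to $Q^1$ similarly satisfies

$$
[\Delta z^1]_{u^\downarrow}=[\Delta g^2]_u+J_1[\Delta h^1]_{u^\downarrow},\qquad
[\Delta h^1]_{u^\downarrow}=I_1[\Delta z^1]_{u^\downarrow}.
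$$

Solving these equations yields

$$
[\Delta\phi^\ell]_{w^\uparrow}=R_\ell[\Delta\phi^{\ell-1}]_w,\qquad
[\Delta h^1]_{u^\downarrow}=\mathcal A[\Delta g^2]_u,\qquad
[\Delta h^1]_{w^{\uparrow\downarrow}}=\mathcal B[\Delta\phi^1]_w ,
\tag{13}
$$

where $w$ ends in layer 1 in the last identity.

By Lemma 2, we may apply Lemma 3 with $m=Lq+L+2$ and $F=F_T$. Apply it to the restriction of $\mu[\Delta h^1]$ to $Q^1\setminus F_T$. Removing the coordinates in $F_T$ changes only the coefficient of the length-zero word $(Q^1)$, and that coefficient remains supported on $F_T$.

Up to $C|\mu|T^q$, the norm of this restriction therefore controls the sum of the norms of its coefficients. By (13), these include all coefficients of $\mu[\mathcal A\Delta g^2]$ and $\mu[\mathcal B\Delta\phi^1]$ at words of length at most $Lq$. They control the norms of those two vectors, up to the same error. As $n\to\infty$, the norm of the restriction tends to $\|\mathbf 1_{Q^1\setminus F_T}\mu[\Delta X]\|\le\|\mu[\Delta X]\|$. This proves (11).

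For (12), apply the same argument to $\Delta\phi^\ell(T)$ and iterate the first identity in (13). ∎

### B.3 The Gaussian path bends

**Lemma 5.** *Let $T$ be small, let $\eta\le T^5$, and let $T'$ be a grid point nearest to $T/2$. For all real $\lambda,\lambda'$,*

$$
\|X(T')-\lambda X(T)-\lambda'X_0\|\ge cT^2 .
$$

*Proof.* The law of $X$ does not depend on $\varepsilon$. We may therefore use a fixed small $\varepsilon>0$ for which Lemma 4 holds with $q=3$. Then $\Delta\mathring\phi^1$ has fixed positive norm. So does $\Delta\mathring g^2$, since the initial second-layer gates differ with positive probability.

By (10) and Lemma 2, for $t\le T$,

$$
(\mathcal A\Delta g^2)(t)=c_1t\,\Delta\mathring g^2+O(T^{5/4}),\qquad
(\mathcal B\Delta\phi^1)(t)=\tfrac12c_2t^2\Delta\mathring\phi^1+O(T^{9/4}).
$$

Take $\mu=\delta_{T'}-\lambda\delta_T$. One of $|\frac12-\lambda|$ and $|\frac14-\lambda|$ is at least $(1+|\lambda|)/12$. The corresponding term in (11) gives $\|\mu[\Delta X]\|\ge cT^2$. Finally, exchangeability gives $\|\mu[\Delta X]\|\le2\|\mu[X]-\lambda'X_0\|$. ∎

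## C Amplification at a gate

**Lemma 6.** *Let $T,\varepsilon$ be small, $\eta\le T^5$, and $0<\delta\le1$. Suppose $\|\mu[\Delta X]\|\ge\delta$ for every probability measure $\mu$ on $[T^{15/8},T]$. Let $\psi\ge0$ be a deterministic weight on the time interval of Appendix A, with $1\le\psi\le32$ on $[0,2T]$. Then*

$$
\Big\|\int\psi(s)\,\Delta\phi^1(s)\,ds\Big\|\ge c\,T^{10}\sqrt\delta .
$$

*Proof.* Put $e(t)=\langle X(t),X_0\rangle/\|X_0\|^2$ and write

$$
X=e\,(X_0+Y),\qquad X'=e\,(X_0+Y').
$$

By (9), $e$ is Lipschitz with $e(0)=1$. The pair $(Y,Y')$ is independent of $X_0$ and starts at zero. By exchangeability, the Gaussian processes $M=(Y+Y')/2$ and $H=(Y-Y')/2$ are independent.

Put $V=\dot Y(0)$ and $V'=\dot Y'(0)$. These are proportional to $\zeta(0)$ and $\zeta'(0)$, so Lemma 2 gives $c\le\|V+V'\|\le C$. Also, (9) gives $\|\dot Y(t)-V\|\le CT^{1/4}$ on $[0,2T]$. Outside an event of probability $o(T)$,

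$$
|Y(t)-Y(s)-V(t-s)|\le T^{1/5}|t-s|+T^{10}\qquad(s,t\le2T),
\tag{14}
$$

and likewise for $Y'$.

To prove (14), choose $O(T^{-10})$ grid points such that every grid point is within $T^{11}$ of a chosen one. For each chosen pair, the Gaussian tail is at most $2\exp(-cT^{-1/10})$. The remaining oscillations are bounded by integrals of $|\dot Y-V|$, whose sub-Gaussian norms are $O(T^{11})$. A union bound gives the claim.

Let $\nu=\max_{t\le T}\|Y(t)-Y'(t)\|$. We distinguish two cases.

**Close paths: $\nu\le T^4$.** The same union bound gives

$$
\max_{t\le T}|Y(t)-Y'(t)|\le T^{7/2}
\tag{15}
$$

outside probability $o(T)$.

We have $\|M(T)\|\asymp T$, and the regression coefficient of $M(T')$ on $M(T)$ is $\frac12+o(1)$. By Lemma 5 and $\nu\le T^4$, the conditional standard deviation of $M(T')$ given $M(T)$ is at least $c_0T^2$. Hence the event

$$
\mathcal G=\{|M(T)|\le c_0T^2/4,\ \ M(T')\le-c_0T^2\}
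$$

has probability at least $cT$.

Take the element of least norm in the convex hull of $\{\Delta X(t):T^{15/8}\le t\le T\}$, and normalize it to a standard Gaussian $\chi$. The hypothesis gives $\langle\chi,\Delta X(t)\rangle\ge\delta$ throughout this window. Thus

$$
H(t)=\chi\,k(t)+H^\perp(t),\qquad k(t)\ge\delta/3\ \text{ on }[T^{15/8},T],
$$

where $k$ is deterministic and $\chi$ is independent of $(M,H^\perp)$.

Let $\theta$ and $\theta'$ be the maxima of $-Y$ and $-Y'$ on the window. Given $(M,H^\perp)$, the difference $\theta-\theta'$ decreases in $\chi$ at rate at least $2\delta/3$. So $|\theta-\theta'|<\delta/3$ only on a $\chi$-interval of length at most one. Using the symmetry $H\mapsto-H$, we obtain

$$
\mathbb P(\theta-\theta'\ge\delta/3\mid M)\ge\tfrac14 .
$$

Therefore $\mathcal G$, (14), (15), and $\theta-\theta'\ge\delta/3$ hold together with probability at least $cT$.

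On this event, (14) on $[0,T]$ gives $|V|,|V'|\le2T^{1/5}$. Both paths therefore change by $o(T^2)$ over any interval of length $T^{15/8}$. Since $\theta'\ge c_0T^2-T^{7/2}$, the numbers $\theta,\theta'$ are also the maxima over all of $[0,T]$. They lie in $(0,T)$.

Now require $\mathcal I$ and $X_0\in(\theta',\theta)$. By independence, this has conditional probability at least $c\delta$. The first copy of the neuron is absorbed by time $T$. The second survives, and its feature is at least $c_0T^2/4$ on $[T,T+T^2]$.

After absorption, $-\Delta\phi^1\ge0$ forever. Before absorption, $|\Delta\phi^1|\le2T^{7/2}$. Hence

$$
-\int\psi\,\Delta\phi^1\ge cT^4-CT^{9/2}\ge c'T^4
$$

with probability at least $cT\delta$. The required norm is at least $cT^{9/2}\sqrt\delta$.

**Separated paths: $\nu>T^4$.** Choose $t_*\le T$ with $\|Y(t_*)-Y'(t_*)\|>T^4$, and a large constant $K\ge1$. Since $M$ and $H$ are independent, with probability at least $c$ we have (14) and

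$$
Y(t_*)-Y'(t_*)\ge T^4,\qquad |V-V'|\le K,\qquad -3K\le(V+V')/2\le-2K .
$$

On this event, for $s\le t\le T$,

$$
t-s-T^{10}\le Y(s)-Y(t)\le4K(t-s)+T^{10},
\tag{16}
$$

and likewise for $Y'$. Put $\rho=T^4/(20K)$ and $u_*=-Y(t_*)$. By (16), $t_*>4\rho$ and $\rho<u_*\le CT$.

Require $\mathcal I$ and $X_0=u\in[u_*-\rho,u_*]$. Both copies are absorbed by time $t_*$. By (16), $u+Y$ and $u+Y'$ stay below $T^{10}$ from their respective absorption times through $t_*$. Therefore

$$
\int\psi\,\Delta\phi^1=\Phi(u)+O(T^{11}),\qquad
\Phi(u)=\int_0^{t_*}\psi\,e\,\big[(u+Y)_+-(u+Y')_+\big].
$$

Again by (16), $u+Y(t)>0$ for $t\le t_*-2\rho$, and $u+Y'(t)<0$ for $t_*-4\rho\le t\le t_*$. The derivative of the integrand in $u$ is thus nonnegative everywhere and equals $\psi e$ on $[t_*-4\rho,t_*-2\rho]$.

Since $\eta\le T^5$, we get $\Phi'(u)\ge c\rho$ almost everywhere on the interval. Hence $|\Phi(u)|\ge c\rho^2$ on at least half of it. Integrating over $X_0$ bounds the required norm below by $c\rho^{5/2}\ge c'T^{10}$. ∎

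## D Proofs of the main statements

### D.1 Proof of Theorem 1

Call a nonnegative measure on $[0,T]$ *admissible* if its mass is at most $2$ and its mass on $[T^{15/8},T]$ is at least $1$. We prove by induction over grid times $T\in[\eta^{1/5},t_0]$ that

$$
\|\mu[\Delta X]\|\ge T^p\qquad\text{for every admissible }\mu .
\tag{17}
$$

Fix an integer $q\ge p+1$, and put $\psi_\mu(s)=\sum_{t>s}\mu(t)\mathcal B(t,s)\ge0$. By (11),

$$
\|\mu[\Delta X]\|\ge c\,\Big\|\int\psi_\mu\,\Delta\phi^1\Big\|-CT^{p+1}.
\tag{18}
$$

**The initial range $T\le\eta^{1/10}$.** Consider a redrawn neuron. Its two initial rows are independent of each other and of $(\zeta,\zeta')$. By (D), the first row is inactive on every example with probability at least $c$. Independently, Lemma 2 shows that the second copy's feature exceeds $c$ throughout $[0,T]$ with probability at least $c$. Hence

$$
\Big\|\int\psi_\mu\,\Delta\phi^1\Big\|\ge c\sqrt\varepsilon\int\psi_\mu\ge c\sqrt\varepsilon\,T^{15/4}.
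$$

Since $\sqrt\varepsilon\ge\eta^{A/2}\ge T^{5A}\ge T^{p-4}$, inequality (18) gives (17) for small $t_0$.

**The inductive step $T>\eta^{1/10}$.** Let $T_-$ be the largest grid time not exceeding $T^{15/8}/3$. For small $t_0$, we have $T_-\ge T^{15/8}/4\ge\eta^{1/5}$. Thus (17) holds at $T_-$.

Put $\bar t=\sum_tt\,\mu(t)\ge3T_-$. At least half of this sum comes from $t\ge T^{15/8}$. By (10),

$$
c_2\bar t/16\le\psi_\mu\le2c_2\bar t\qquad\text{on }[0,2T_-].
$$

Apply Lemma 6 at time $T_-$, with $\delta=T_-^p$, to $16\psi_\mu/(c_2\bar t)$. Then (18) gives

$$
\|\mu[\Delta X]\|\ge c\,T_-^{11+p/2}-CT^{p+1}\ge c'\,T^{\frac{15}8(11+p/2)}-CT^{p+1}.
$$

The exponent $\frac{15}8(11+p/2)$ is less than $p$ because $p>330$. For small $t_0$, the right side exceeds $T^p$. The constants are the same at every step, so (17) follows.

**All layers.** On $Q^1\setminus F_T$ we have $\Delta\phi^1=\Delta X$. By (8) and (17), $\|\mu[\Delta\phi^1]\|\ge cT^p$ for every admissible $\mu$. Taking $\mu=\delta_T$ proves the theorem for $\ell=1$.

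The functional $v\mapsto(R_\ell\cdots R_2v)(T)$ is $\delta_T$ plus a nonnegative measure of mass $O(T^2)$. It is admissible, so (12) proves the theorem for the other layers. ∎

### D.2 Proof of Corollary 1

Each feature coordinate is bounded by a polynomial in the initial weights, so it has a Hermite expansion. Consider a Hermite monomial of total degree $k$ that involves $j$ rows of $U_0$. Its correlation across replicas is $(1-\varepsilon)^j$ under redrawing and $(1-\varepsilon)^k$ under Gaussian perturbation. Distinct monomials are uncorrelated under both couplings.

Since $j\le k$, Gaussian perturbation gives at least as large an expected squared difference at every width. Theorem 1 and Fatou's lemma finish the proof. ∎

### D.3 Proof of Theorem 2

At initialization, $a_0$ is independent of the features. Hence $n\mathbb E(\Delta f(x))^2=\mathbb E\|\Delta\mathring\phi^L_x\|^2\le C\varepsilon$, which proves the first bound.

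Write $x=x^\parallel+x^\perp$ relative to the training span. For a neuron $j$ that is not redrawn, $\gamma_j=U_{0,j}\cdot x^\perp/|x^\perp|$ is a standard Gaussian shared by the replicas. Training neither uses nor changes it. Let $\mathbb E_\gamma$ average over these variables only, and let $h_x,z_x$ be the first-layer vectors for input $x$ at time $t$. Almost everywhere,

$$
\frac{\partial f(x)}{\partial\gamma_j}=\frac{|x^\perp|}{n}\,\mathbf 1[h_{x,j}>0]\,z_{x,j}.
$$

Put $\rho=c't^p$. Let $\mathcal J$ be the set of neurons in $Q^1\setminus F_t$ with $|\Delta h_{x,j}|\ge\rho$. This set does not depend on $\gamma$. On $Q^1\setminus F_t$, the limit of $\Delta h_x$ is $(x\cdot x_1)\Delta X(t)/|x_1|^2$. By (17), $\mathcal J$ omits an arbitrarily small fraction of $Q^1$ when $c',t_0,\varepsilon_0$ are small.

Fix a smooth probability density $b$ supported in $(0,1)$. Set $b_j=b(\max(h_{x,j},h'_{x,j})/\rho)$ and

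$$
\Xi=\frac1{\sqrt n}\sum_{j\in\mathcal J}\operatorname{sgn}(\Delta h_{x,j})\operatorname{sgn}(\mathring z^1_j)\,\big(\gamma_jb_j-\partial_{\gamma_j}b_j\big).
$$

The terms are conditionally independent and centered, so $\mathbb E_\gamma\Xi^2\le C/\rho$. Where $b_j\neq0$, exactly one replica has its gate open at $x$. Let $\bar z_j$ be that replica's value of $z_{x,j}$. Gaussian integration by parts gives

$$
\sqrt n\,\mathbb E_\gamma[\Xi\,\Delta f(x)]=\frac{|x^\perp|}n\sum_{j\in\mathcal J}\operatorname{sgn}(\mathring z^1_j)\,\mathbb E_\gamma[b_j\bar z_j].
\tag{19}
$$

Lemmas 1 and 2 extend to the passes for $x$, because $\gamma$ makes its first-layer feature linearly independent of the training features. In the limit, $z_x=\Lambda+B_x(h_x)_+$, with $B_x$ deterministic and $\Lambda$ independent of $\gamma$. We have $\|z_x-\mathring z_x\|\le Ct^{1/4}$. Taking conditional variance over $\gamma$ gives $|B_x|\le Ct^{1/4}$, and then $\|\Lambda-\mathring z_x\|\le Ct^{1/4}$. The second replica satisfies the same comparison with an additional error $O(\varepsilon^{1/8})$.

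Let $\varphi$ be the $\mathcal N(0,|x^\perp|^2)$ density. The average of $b_j/\rho$ over $\gamma$ is bounded and is close in $L^2$ to $\varphi(U_0\cdot x^\parallel)$. Let $\Omega$ be the event that the weights, apart from $\gamma$, obey the norm bounds of Appendix A. The expectation of (19) on $\Omega$ converges to

$$
|x^\perp|\,\rho\,\Big(\mathbb E\big[\mathbf 1_{Q^1}\varphi(U_0\cdot x^\parallel)\big]\ \mathbb E\big[\operatorname{sgn}(\mathring z^1)\,\mathring z_x\big]+\mathrm{err}\Big),
$$

where the error is arbitrarily small for small $c',t_0,\varepsilon_0$.

The Gaussians $\mathring z^1$ and $\mathring z_x$ have covariance $\prod_{\ell=2}^L\mathbb P(\mathring h^\ell>0,\mathring h^\ell_x>0)>0$. The limit is therefore at least $c\rho$. Cauchy–Schwarz gives

$$
\liminf_{n\to\infty}n\,\mathbb E\big[\mathbf 1_\Omega(\Delta f(x))^2\big]\ge c\rho^3 .
$$

On $\Omega$, both logits are at most $C(1+\|\gamma\|)$ in absolute value. The event $\|\gamma\|>2$ contributes an exponentially small amount. On its complement, $S_x(t)\ge c(\Delta f(x))^2$, and the theorem follows. ∎

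### D.4 Proof of Proposition 1

For $L=1$, given the residuals, a step acts on a neuron's pair $(U_j,a_j)$ by a linear map on each gate cell. This map is $I+O(\eta)$, so it preserves absolute continuity. Induction with the law of large numbers gives deterministic limiting residuals, common to both replicas. A neuron that is not redrawn then has the same limiting trajectory in both. The redrawn neurons contribute at most $C\varepsilon$ to the squared discrepancy.

For the identity activation, the master theorem applies directly. The subtracted system in the proof of Lemma 4 has only the sources $\Delta U_0x_\alpha$, of norm $O(\sqrt\varepsilon)$. Its terms with $j$ time sums have total norm at most $C(Ct_0)^j\sqrt\varepsilon$. Summing over $j$ proves the bound. ∎
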